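# Critical Localization on a Wandering Target in the Directed Landscape

Claude

*Autonomous unpublished manuscript*

The onset of similarity detection is studied in a continuum model of sequence alignment. An optimal path in the directed landscape is attracted, with strength $U$, to an independent symmetric Lévy process whose jumps represent insertions and deletions. If jumps longer than $x$ occur at a rate of order $x^{-\alpha}$ with $1<\alpha<3/2$, detection is proved to set in at a threshold $0<U_c<\infty$, through a sharp and continuous transition. Near the threshold, the fidelity and the localization length lie between powers of $U-U_c$. At the threshold, the score gain grows with the exact exponent $2/\alpha-1$. If the rate is $O(x^{-3/2})$, as for a Brownian target, there is no threshold.

An alignment of two sequences is a directed path in a random medium of chance matches. Common ancestry adds a reward along a second path, the *target*, which wanders because letters have been inserted and deleted. The *fidelity* of the optimal alignment is its overlap with the target per unit length. Hwa and Lässig [1] proposed that the wandering produces a *low-similarity phase* of zero fidelity, separated from a *high-similarity phase* by a critical transition. They predicted an essential singularity at the threshold.

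Later heuristic work points the other way when the target is an ordinary random walk. The variational theory of [2] gives a gain at every attraction, and no transition was found numerically in a related inference problem [3]. Rigorous results in this setting concern *straight* targets. There the absence of a threshold was predicted in [4] and proved for solvable last passage models by Basu, Sidoravicius and Sly [5]. Sarkar, Sly and Zhang [6] showed that the onset is of infinite order. Observed gap lengths, however, are broadly distributed [7]. We determine when power-law gaps create a threshold in the continuum model, and analyze the resulting critical point.

The medium is the *directed landscape* $\mathcal L$ [8], the scaling limit of the solvable directed path models. It assigns a score $\mathcal L(p,q)$ to points $p=(x,s)$ and $q=(y,t)$ with $s<t$. The length $\ell(\sigma)$ of a continuous path is the infimum, over subdivisions, of the sum of $\mathcal L$ between successive points. Paths with $\ell(\sigma)=\mathcal L(p,q)$ are *geodesics*.

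The target $R$ is a symmetric Lévy process independent of $\mathcal L$, with $R(0)=0$. Let $\bar\nu(x)$ be its rate of jumps of absolute size larger than $x$. Fix a continuous profile $0\le V\le 1$, supported in $[-1,1]$, with $V(0)>0$. The *overlap* of a path and the *gain* between two points are

$$\Phi(\sigma)=\int V(\sigma(u)-R(u))\,du,\qquad G(p,q)=\max_{\sigma:p\to q}\,[\ell(\sigma)+U\Phi(\sigma)]-\mathcal L(p,q).$$

We call the maximizers *optimal paths*. Let $\pi_T$ be one from $(0,0)$ to $(R(T),T)$, with gain $G_T$ and overlap $\Phi_T$. The lower and upper fidelities $F_-$ and $F_+$ are the lower and upper limits of $\Phi_T/T$. We shall see that $G_T/T$ converges almost surely to a constant $f(U)$. Put $U_c=\sup\{U\ge0:f(U)=0\}$.

**Theorem 1.** *Suppose $\bar\nu(x)\asymp x^{-\alpha}$ for $x\ge1$, with $1<\alpha<3/2$. Then $0<U_c<\infty$. Almost surely $F_+=0$ if $U\le U_c$, and $F_->0$ if $U>U_c$. There are exponents $0<a<b<\infty$ with the following properties.*

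*(i) For every $U<U_c$ and $\varepsilon>0$, both $\mathbb EG_T$ and $\mathbb E\Phi_T$ are $O(T^{1-1/\alpha+\varepsilon})$.*

*(ii) At $U=U_c$, for large $T$,*

$$\mathbb EG_T\asymp T^{2/\alpha-1},\qquad T^{2/\alpha-1+a}\le \mathbb E\Phi_T\le T^{1-a}.$$

*(iii) For small $U-U_c>0$ there is a length $\xi_\perp(U)$ such that $f(U)\asymp\xi_\perp^{2-2\alpha}$ and*

$$(U-U_c)^{b}\le F_-\le F_+\le (U-U_c)^{a},\qquad (U-U_c)^{-a}\le\xi_\perp\le(U-U_c)^{-b}.$$

*It is the localization length: given $\varepsilon>0$ there is $y$ such that, for all small $U-U_c>0$ and then all large $T$, the mean fraction of times $u\in[0,T]$ with $\xi_\perp/y\le|\pi_T(u)-R(u)|\le y\,\xi_\perp$ exceeds $1-\varepsilon$.*

**Theorem 2.** *If $\bar\nu(x)=O(x^{-3/2})$, then $U_c=0$, and $F_->0$ almost surely for every $U>0$. If $\bar\nu(x)\asymp x^{-\alpha}$ for $x\ge1$ with $0<\alpha\le1$, then $U_c=\infty$ and $F_+=0$ almost surely for every $U$.*

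Write

$$\zeta=1/\alpha,\qquad \theta=2\zeta-1 .$$

Over a length $t$, following the target costs about $t^{\theta}$, while chance encounters with it yield about $t^{1-\zeta}$. At $\alpha=3/2$ both equal the fluctuation $t^{1/3}$ of the medium. This comparison suggests when a threshold exists, but says nothing about its nature. The main step below is Lemma 5. It shows that, below the correlation length, a path that gains an amount of order $t^\theta$ must spend almost all of its reward on detours. Its gain is therefore very sensitive to $U$.

We first collect the known facts that we use. Constants $c,C$ may depend on $V$ and on the law of $R$.

The landscape is continuous and satisfies $\mathcal L(p,q)=\max_z[\mathcal L(p,z)+\mathcal L(z,q)]$, where $z$ ranges over any intermediate time. It is independent on non-overlapping time intervals. Its law is invariant under translations and reflections, and under scaling time, space and score by $t$, $t^{2/3}$ and $t^{1/3}$. Geodesics between fixed points are almost surely unique [8].

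By [8, Corollary 10.7], for times in $[0,t]$ and all $|x|,|y|\le\Delta$,

$$\Big|\mathcal L(x,s;y,u)+\frac{(x-y)^2}{u-s}\Big|\le e_t(\Delta):=Z\,t^{1/3}\log^2(2+\Delta t^{-2/3}). \tag{1}$$

This holds simultaneously in $\Delta$. The variable $Z\ge1$ has all moments, and its law does not depend on $t$. By (1), paths with fixed endpoints and length bounded below are equicontinuous. Since $\ell$ is upper semicontinuous and $\Phi$ is continuous, optimal paths exist.

For points $p_0,\dots,p_k$ in increasing time order, define the *deficit* $d=\mathcal L(p_0,p_k)-\sum_i\mathcal L(p_{i-1},p_i)\ge0$. Concatenating paths gives

$$G(p_0,p_k)\ge\sum_iG(p_{i-1},p_i)-d, \tag{2}$$

with equality if the points lie on an optimal path. The gain of an optimal path is at most $U$ times its overlap.

Suppose $p,q$ have positions bounded by $\Delta$ and times in $[0,t]$ that differ by at most $\tau\le t$. If an intermediate point $z$ is at spatial distance $h$ from the chord $pq$, then, after enlarging $Z$,

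$$h^2\le\tau\,[\,d(p,z,q)+e_t(\Delta)\,]. \tag{3}$$

Indeed, the parabolas in (1) contribute at least $4h^2/\tau$ to the deficit. Each of the three errors is at most $e_t(\Delta+h)\le 2e_t(\Delta)+h^2/t+Z^2t^{1/3}$.

If $\bar\nu(x)\le Cx^{-\alpha}$ for $x\ge1$, with $\alpha<2$, then truncation of the jumps and Doob's inequality give

$$\mathbb P\Big(\sup_{u\le t}|R(u)|>x\Big)\le Ct\,x^{-\alpha}\qquad(x\ge1). \tag{4}$$

If the matching lower bound holds too, then for $t,y\ge1$ and intervals $I$ of length at least one,

$$\mathbb P(|R(t)|>yt^\zeta)\ge cy^{-\alpha},\qquad \mathbb P(R(t)\in I)\le C|I|\,t^{-\zeta}. \tag{5}$$

The first bound comes from one large jump and symmetry. The second is Esseen's concentration inequality, since the characteristic exponent is at least $c|k|^\alpha$ for small $k$.

Our basic variable is the largest gain available in a time interval $I$,

$$M[I]=\sup\{G(p,q):\ p,q\text{ have times in }I\},\qquad m(t)=\mathbb EM[0,t],\qquad \mu(t)=m(t)/t^\theta .$$

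We add a subscript $U$ when needed. For $w\ge1$, let $N_w[I]$ be the largest time that an optimal path with times in $I$ spends within distance $w$ of the target. Put $n_w(t)=\mathbb EN_w[0,t]$.

Both variables increase with $I$ and are subadditive over adjacent intervals. They satisfy $M[I]\le U|I|$ and $N_w[I]\le |I|$. They depend only on the *data of $I$*, meaning the increments of $R$ on $I$ and the landscape on $I$ seen from $R(\inf I)$. The data of non-overlapping intervals are independent, with laws depending only on their lengths.

A *contact* is a point of a path at which $V(\sigma(u)-R(u))>0$. To *trim* an optimal path is to restrict it to the smallest closed time interval containing its contacts. This keeps the overlap and, by (2), cannot lower the gain. The new endpoints are within distance one of the closure of the range of $R$.

**Lemma 1.** *If $X$ is $M[I]$ or $N_w[I]$, then $\mathbb P(X>2k\,\mathbb EX)\le2^{-k}$ for integers $k\ge0$.*

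*Proof.* This is Khas'minskii's argument. On a fine grid, stop when the variable for the initial part of $I$ first exceeds $x$. Subadditivity and independence give, as the mesh vanishes,

$$\mathbb P(X>x+x')\le\mathbb P(X>x)\,\mathbb P(X\ge x').$$

Take $x'=2\mathbb EX$ and iterate. ∎

Consequently $\|X\|_q\le C_q\mathbb EX$ for every $q$, and $\mathbb P(X\ge\mathbb EX/2)\ge c_0>0$ by the Paley–Zygmund inequality. The maximum of $n$ copies has mean at most $C\log(2n)\,\mathbb EX$. In particular, for $s\le t$,

$$\mathbb E\sup\{M[I]:I\subset[0,3t],\ |I|\le s\}\le C\,m(s)\log(2t/s). \tag{6}$$

By Kingman's theorem, $M[0,T]/T\to f(U):=\inf_t m(t)/t$ almost surely. The function $f$ is continuous and nondecreasing. If $f=0$, then $G_T/T\to0$ as well.

If $f>0$ and (4) holds with $\alpha>1$, take a trimmed path that nearly attains $M[\eta T,(1-\eta)T]\ge M[0,T]-2U\eta T$, with $\eta$ small. Its duration is of order $T$. Since $\sup_{[0,T]}|R|=o(T)$, joining its endpoints to those of $\pi_T$ has deficit $o(T)$ by (1). So again $G_T/T\to f$.

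Finally, $G_T(U)-G_T(U_c)\le(U-U_c)\Phi_T$, where $\Phi_T$ is taken at strength $U$. Hence

$$F_-\ge f(U)/(U-U_c)>0\qquad(U>U_c). \tag{7}$$

We begin with a criterion for the *high-similarity phase*. It uses only (4), with $1<\alpha\le3/2$. Call a scale $t$ *$B$-regular* if $\mu(s)\le B\mu(t)$ for all $0<s\le t$.

**Lemma 2.** *For each $B\ge3$ there is $A_B$, independent of $U$, such that $f(U)\ge m(t)/(2t)$ whenever $t\ge1$ is $B$-regular and $\mu(t)\ge A_B$.*

*Proof.* Consider four points in a time window of length $4t$, each within distance one of the closed range of $R$ in that window. If their times are at least $s$ apart, then (1) and $\zeta\ge2/3$ bound their deficit by

$$d\le Y^2t^{2\zeta}/s. \tag{8}$$

Here $Y=C\sqrt Z\,(1+t^{-\zeta}\operatorname{osc}R)$, with the oscillation taken over the window. By (4), $Y$ is bounded in $L^q$ for some $q>1$.

For $s\le t$, let $M_1$ and $M_2$ be the largest gains in $[0,t]$ and $[t+s,2t+s]$. Choose trimmed paths that nearly attain them. If one lasts less than $s$, use only the other; the loss is controlled by (6). Otherwise join them by (2) and (8). Gains are nonnegative, so the loss is then at most

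$$\min\{Y^2t^{2\zeta}/s,\ M_1+M_2\}\le Yt^\zeta\sqrt{(M_1+M_2)/s}.$$

Hölder's inequality and Lemma 1 give

$$m(2t+s)\ge2m(t)-Ct^\zeta\sqrt{m(t)/s}-C\,m(s)\log(2t/s).$$

Write $\mu=\mu(t)$, and take $s=t\mu^{-1/2}$ and $t'=2t+s$. The two losses, relative to $m(t)$, are $O(\mu^{-1/4})$ and $O(B\mu^{-\theta/2}\log\mu)$. Since $\theta\ge1/3$,

$$m(t')/t'\ge(1-CB\mu^{-1/7})\,m(t)/t .$$

If $A_B$ is large, then $\mu(t')\ge2^{(1-\theta)/2}\mu$. The scale $t'$ is again $B$-regular, because $t'\le3t$. Under iteration $\mu$ grows geometrically, so the product of all the loss factors is at least $1/2$. ∎

Testing with the geodesic from $(0,0)$ to $(0,1)$ gives $m(1)\ge cU$, whereas $\mu(s)\le U$ for $s\le1$. So $t=1$ is $B$-regular for a fixed $B$. Lemma 2 applies there for large $U$, which proves $U_c<\infty$.

From now on $U\le U_c+1$. Fix $A>\max(A_3,U_c+1)$ and define the *correlation length*

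$$\xi(U)=\inf\{t:\mu_U(t)\ge2A\},\qquad \xi_\perp=\xi^\zeta .$$

The first scale at which $\mu$ reaches $A$, or $2A$, exceeds one and is 3-regular. Therefore

$$\mu_U(t)\le A\ \text{ for all }t\quad(U\le U_c),\qquad A\xi^{\theta-1}\le f(U)\le2A\xi^{\theta-1}\quad(U>U_c). \tag{9}$$

In particular, $\xi$ is finite exactly when $U>U_c$.

We turn to the *low-similarity phase*, under the hypothesis of Theorem 1. Choose $\eta>0$ so small that

$$\delta:=\theta-(1-\zeta)-4\eta=3\zeta-2-4\eta>0 .$$

Divide $[0,Kr]$ into $K$ blocks of length $r\ge1$. A straight line *meets* a block if, at some time in that block, it is within $K^\eta r^\zeta$ of the target. Put $n_K=K^{1-\zeta+2\eta}$.

**Lemma 3.** *The probability that some line meets more than $n_K$ blocks decays faster than every power of $K$, uniformly in $r\ge1$.*

*Proof.* Measure time in units of $r$ and space in units of $r^\zeta$. First fix a line of slope $v$, and count the blocks in which it comes within $w=2K^\eta$ of the target. We claim that, given the past at any block boundary, the expected remaining count is at most $CwK^{1-\zeta}$.

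For $|v|\le1$, condition on the increments of $R$ inside a block that starts $k\ge1$ units later. For that block to count, the starting value of $R$ must lie in an interval of length $2w+1+\operatorname{osc}R$. By (4) and (5), this has probability at most $Cwk^{-\zeta}$. Sum over $k$.

For $|v|>1$, summing (4) over dyadic times gives a constant $C_0$ such that, with probability at least $1/2$, $|R(u)|\le C_0+u/2$ for all $u\ge0$. After each approach to the line there is thus probability at least $1/2$ that none occurs more than $4w+2C_0$ units later. The expected count is $O(w)$, and the claim follows.

By the Markov property, the count exceeds $n_K/2$ with probability at most $Ce^{-cK^\eta}$.

Call a block *wild* if $R$ oscillates by more than $K$ in it. This has probability $O(K^{-\alpha})$. Apart from an event of negligible probability, there are therefore at most $K^\eta$ wild blocks.

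A line with $|v|>2K^2$ meets at most three blocks in each run of non-wild blocks, hence $O(K^\eta)$ in all. A line with $|v|\le2K^2$ is within $4K^2$ of the target at the start of the first non-wild block that it meets. From then on it is approximated within distance one by a member of a net of $O(K^5)$ lines, positioned relative to that value of $R$. A union bound over the starting block and the net completes the proof. ∎

Let $M_j$ be the largest gain in block $j$, and let $\Delta=1+\sup_{[0,Kr]}|R|$. Call the medium *quiet* if $e_{Kr}(\Delta+2r^\zeta)\le r^\theta/K$. Since $\theta>1/3$, for fixed $K$ this fails with a probability that decays faster than every power of $r$.

Cut a trimmed optimal path at the block boundaries. Let $g_j$ be the gains of its pieces, and $d$ the deficit of the cut points together with the endpoints. For large $K$ and a quiet medium,

$$d\le r^\theta/K,\quad g_j>0,\quad M_j\le K^\eta r^\theta\quad\Longrightarrow\quad\text{the chord of the path meets block }j. \tag{10}$$

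To see this, note that (3) puts every cut point within $\sqrt2\,r^\zeta$ of the chord. Piece $j$ has an interior contact. By (2), the deficit of that contact relative to the ends of the piece is at most $2M_j$. By (3) again, it lies within $\sqrt3\,K^{\eta/2}r^\zeta$ of the chord of the piece.

The next lemma bounds the gain by counting visited blocks, an idea used for a straight defect in [6].

**Lemma 4.** *There are $K$, $r_0$ and $\varepsilon_0>0$, depending on $\eta$ but not on $U$, with the following property. If $\mu_U(r)\le\varepsilon_0$ for some $r\ge r_0$, then $m_U(t)=O(t^{1-\zeta+4\eta})$.*

*Proof.* Suppose the medium is quiet, every line meets at most $n_K$ blocks, and every $M_j\le r^\theta/K^2$. Choosing $K$, then $r_0$, then $\varepsilon_0$, we can make the probability of failure at most $K^{-2}$.

On this event $d\le\sum_jg_j\le r^\theta/K$, so (10) gives $M[0,Kr]\le n_K\max_jM_j$. On the complement use $M[0,Kr]\le\sum_jM_j$ and the Cauchy–Schwarz inequality. For large $K$,

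$$m(Kr)\le C(n_K\log K+1)\,m(r)\le K^{1-\zeta+4\eta}\,m(r).$$

Thus $\mu(Kr)\le K^{-\delta}\mu(r)$, and the estimate can be iterated. ∎

Since $m_U(r_0)\le Ur_0$, this proves $U_c>0$. By continuity in $U$, it also gives the lower bound in

$$\varepsilon_0\le\mu_{U_c}(t)\le A\qquad(t\ge r_0). \tag{11}$$

We now come to the *critical region*. So far nothing excludes an entire interval of values of $U$ on which (11) holds. The following lemma does.

**Lemma 5.** *There is an integer $D$ with the following property. For an interval $I$ of length $t$, let*

$$\Lambda[I]=\sup\ \frac{G}{t^\theta}\Big(\frac{G}{U\Phi}\Big)^{D},$$

*where the supremum is over optimal paths with times in $I$, gain $G>0$ and overlap $\Phi$. Then $\mathbb E\Lambda[0,t]\le Ct^{-\delta/4}$ for all $0<U\le U_c+1$ and $1\le t\le\xi(U)$.*

*Proof.* Let $t=Kr\le\xi$, with $K$ large and fixed, and take $D=K^4$. It suffices to consider trimmed paths. Cut one into pieces as above, and put $S=\sum_jg_j=G+d$. Let $H$ be the entropy of the weights $g_j/S$. Let $\Lambda_j$ be the variable of block $j$, and let $i$ be an index that maximizes it.

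Piece $j$ has reward $U\Phi_j\ge g_j\,(g_j/(r^\theta\Lambda_i))^{1/D}$. Jensen's inequality gives $\sum_j(g_j/S)^{1+1/D}\ge e^{-H/D}$. Summing the rewards and rearranging, we obtain

$$\frac{G}{t^\theta}\Big(\frac{G}{U\Phi}\Big)^{D}\le\Lambda_i\cdot K^{-\theta}e^{H}\,(G/S)^{D+1}. \tag{12}$$

Since $e^H\le K$, the factor multiplying $\Lambda_i$ never exceeds $K$.

For each fixed $i$, let $\mathcal B_i$ be the event that one of the following occurs:

- some $j\ne i$ has $M_j>K^\eta r^\theta$;
- some line meets more than $n_K$ blocks before $i$;
- some line meets more than $n_K$ blocks after $i$.

This event is independent of the data of block $i$, because the set of lines is translation invariant. As $\mu(r)\le2A$, Lemmas 1 and 3 make its probability smaller than every power of $K$.

Suppose the medium is quiet and $\mathcal B_i$ fails for the maximizing index. Then the factor in (12) is at most $K^{-\delta}$, as three cases show.

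(a) *The path is nearly straight:* $d\le r^\theta/K$. By (10), at most $2n_K+1$ weights are nonzero. So $e^H\le2n_K+1\le K^{\theta-\delta}$.

(b) *One block dominates:* $S>K^2r^\theta$. The blocks other than $i$ carry total weight at most $K^{\eta-1}$. So $H\le\log2+K^{\eta-1}\log K\le1$.

(c) *The detours are costly:* $d>r^\theta/K$ and $S\le K^2r^\theta$. Then $G/S\le1-K^{-3}$. So $(G/S)^{D+1}\le e^{-K}\le1/K$.

Put $q=2/\delta$ and $L(t)=\mathbb E\Lambda[0,t]^q$. In a quiet medium we have shown

$$\Lambda[0,Kr]^q\le\sum_i\Lambda_i^q\,\big(K^{-2}+K^q\,\mathbf 1_{\mathcal B_i}\big).$$

Otherwise we use $\Lambda[0,t]\le Ut$. Choose $K$ so large that $\mathbb P(\mathcal B_i)\le K^{-q-2}$. Independence then gives

$$L(Kr)\le(2/K)\,L(r)+C/r .$$

Since $L$ is bounded on $[1,K]$, iteration yields $L(t)\le Ct^{-1/2}$. Take the $q$th root. ∎

Let $\kappa=\delta/(4D)$. For any random choice of optimal path in $[0,t]$, with $1\le t\le\xi$, Hölder's inequality gives $(\mathbb EG)^{D+1}\le(U\,\mathbb E\Phi)^D\,t^\theta\,\mathbb E\Lambda$. Hence

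$$\mathbb E\Phi\ge c\,t^{\theta+\kappa}\,(\mathbb EG/t^\theta)^{1+1/D}. \tag{13}$$

The variable $M=M[0,t]$ is convex in $U$. Raising $U$ by $h$ adds $h\Phi$ to the score of a path. Applying this to paths that nearly attain $M$, we see that its right derivative $M'$ satisfies $M^{D+1}\le(UM')^Dt^\theta\Lambda$. The same use of Hölder's inequality gives

$$\partial_U\mu_U(t)\ge c\,t^\kappa\mu_U(t)^{1+1/D}\qquad(1\le t\le\xi(U)).$$

This plays the role of the differential inequalities that prove sharpness in percolation [9]. Since $\xi$ is nonincreasing, we may integrate from $U_1$ to $U_2>U_1$:

$$\mu_{U_1}(t)\le C\,[\,t^\kappa(U_2-U_1)\,]^{-D}\qquad(1\le t\le\xi(U_2)). \tag{14}$$

Continuity of the transition needs an upper bound on the overlap. It comes from large jumps of the target, which force the path to leave holes on every scale below $\xi$.

**Lemma 6.** *There is $\kappa'>0$ such that $n_w(t)\le Ct\,(w^\alpha/t)^{\kappa'}$ for all $U\le U_c+1$, $w\ge1$ and $1\le t\le\xi(U)$.*

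*Proof.* Take five blocks of length $r\ge w^\alpha$, with $5r\le\xi$. Require the following:

- $N_w\ge n_w(r)/2$ in blocks 1, 3 and 5;
- $R$ oscillates by at most $C_1r^\zeta$ in each of blocks 1, 2, 3 and 5;
- the increment of $R$ across block 4 exceeds $Jr^\zeta$ in absolute value.

For a large fixed $C_1$, Lemma 1, (4), (5) and independence give this event probability at least $cJ^{-\alpha}$.

Require also $M[0,5r]\le Jr^\theta$, which fails with probability $O(e^{-cJ})$. Finally require $e_{5r}(w+\sup_{[0,5r]}|R|)\le r^\theta$, which fails with probability tending to zero as $r\to\infty$. Fix $J$ large. For all large $r$, the requirements then hold together with probability bounded below.

Suppose that on this event an optimal path came within $w$ of the target in each of blocks 1, 3 and 5. The middle point would be at least $Jr^\zeta/6$ from the chord of the other two. By (2) and (3), the square of this distance is at most $5(2J+1)r^{2\zeta}$. For large $J$ this is impossible.

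So $N_w[0,5r]$ falls short of the sum of its five block values by at least $n_w(r)/2$ on this event. Therefore $n_w(5r)\le(5-c)\,n_w(r)$. Iterate, starting from $n_w(r)\le r$ at a scale $r$ of order $w^\alpha$. ∎

*Proof of Theorem 1.* For $U<U_c$, take $U_2=U_c$ in (14) to get $\mu_U(t)\to0$. Lemma 4 then applies for every small $\eta$ and bounds $\mathbb EG_T$. For $U<U'<U_c$ we have $(U'-U)\Phi_T\le M_{U'}[0,T]$, which bounds the overlap. This proves (i).

The law of large numbers gives $F_+\le n_1(t)/t$ for every $t$. By Lemma 6, $F_+=0$ for $U\le U_c$, and $F_+\le C\xi^{-\kappa'}$ for $U>U_c$. Moreover,

$$c\,(U-U_c)^{-1/(1-\theta)}\le\xi(U)\le C\,(U-U_c)^{-1/\kappa}.$$

The lower bound follows from $A\le\mu_U(\xi)-\mu_{U_c}(\xi)\le(U-U_c)\,\xi^{1-\theta}$. The upper bound follows from (11) and from (14) with $U_1=U_c$, $U_2=U$ and $t=\xi$. Together with (7) and (9), this proves the power laws and the scaling relation in (iii).

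For the remaining claims we use a consequence of Lemma 1 and (6):

$(*)$ If $t$ is $B$-regular, then with probability at least $c_0/2$ the interval $[0,t]$ contains a trimmed optimal path of gain at least $m(t)/3$ and duration at least $c_Bt$.

Indeed, for small $c_B$, (6) makes it unlikely that a shorter path gains that much.

At $U_c$ all large scales are $B$-regular for a fixed $B$, by (9) and (11). Apply $(*)$ and (4) to the middle third of $[0,T]$. With probability bounded below it contains a path of gain at least $cT^\theta$ whose chord, extended to $[0,T]$, stays within $CT^\zeta$ of $R(T/3)$.

The laws of $R(t)/t^\zeta$, $t\ge1$, are tight. Their limits as $t\to\infty$ are infinitely divisible, with Lévy tails at least $cx^{-\alpha}$ for all $x>0$. Since $\alpha>1$, these limits have full support [10]. So for any fixed $\varepsilon>0$, both endpoints of $\pi_T$ lie within $\varepsilon T^\zeta$ of the extended chord with conditional probability bounded below.

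By (1), the deficit of joining them to the path is then at most $6\varepsilon^2T^\theta$, plus a term that is $o(T^\theta)$ in probability. For small $\varepsilon$, (2) gives $\mathbb EG_T\ge cT^\theta$. The rest of (ii) follows from (11), (13) and Lemma 6.

It remains to identify $\xi_\perp$ as the localization length. By Lemma 6, the limiting fraction of time spent within $\xi_\perp/y$ of the target is at most $Cy^{-\alpha\kappa'}$, provided $\xi_\perp\ge y$.

For the other direction, (9) and subadditivity give $ft\le m(t)\le4ft$ for $t\ge\xi$. All such scales are therefore 4-regular. Fix a time $u$ that is not a contact, and consider the maximal interval without contacts that contains it. Suppose its farther end is between $t$ and $2t$ away from $u$, where $t/\xi$ is large. Then it covers $[u,u+t]$ or $[u-t,u]$, and the gain between its endpoints is zero.

Divide the middle third of the covered interval into $n=\lfloor(t/\xi)^{(1-\theta)/4}\rfloor$ parts. By $(*)$, except with probability $Ce^{-cn}$, one part contains a trimmed path of duration at least $ct/n$ and gain at least $ft/(9n)\ge cn^3t^\theta$. By (8), joining it to the two endpoints has deficit at most $CY^2nt^\theta$. By (2), zero gain then requires $Y\ge cn$. The probability of the whole event is thus $O(1/n)$.

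Now sum over dyadic $t\ge L\xi$. The interval without contacts lies within $L\xi$ of $u$, except with probability $O(L^{-c})$. On it $\pi_T$ is a geodesic. So (3) and (4) show that $|\pi_T(u)-R(u)|/\xi^\zeta$ is tight, uniformly in $u$, $T$ and $U$. ∎

We finally consider the targets of Theorem 2. For $0<\alpha\le1$ we have $\theta\ge1$, so $\mu(t)\le U$ at every scale $t\ge1$. For each fixed $U$, the proof of Lemma 6 then works at all large scales. It gives $n_1(t)/t\to0$, and hence $F_+=0$ and $f=0$.

For *short gaps*, (4) holds with $\alpha=3/2$, and $\theta=1/3$. We follow the strategy of [5]: on every scale a nearly optimal detour occasionally finds the target, and these gains add up. Two more facts about the landscape are needed.

The first is shear invariance [8, Lemma 10.2]. For a piecewise linear function $\varphi$, assign to the path $\sigma-\varphi$ the length $\ell(\sigma)+2\int\varphi'\,d\sigma-\int\varphi'^2$. This defines another directed landscape.

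The second is the local limit theorem of Dauvergne, Sarkar and Virág [11]. Take the geodesic from $(0,0)$ to $(0,1)$, and a time $s\in(0,1)$. Recenter the slab $[s,s+\varepsilon]$ at the maximizer of $\mathcal L(0,0;x,s)+\mathcal L(x,s+\varepsilon;0,1)$, and rescale it to unit duration. The rescaled slab is itself a directed landscape, since the center is independent of it. As $\varepsilon\to0$, it converges in law, jointly with the rescaled geodesic, to $(\mathcal L,\Gamma)$. Here $\Gamma$ is the geodesic whose endpoints maximize

$$\mathsf B(x)-\mathsf R(x)+\mathcal L(x,0;y,1)-\mathsf B(y)-\mathsf R(y), \tag{15}$$

where $\mathsf B$ is a two-sided Brownian motion, $\mathsf R$ is a two-sided Bessel-3 process, and $\mathsf B,\mathsf R,\mathcal L$ are independent.

Put $u_0=U\int V>0$. Given numbers $x_0<x_1<x_2$ and $w>0$, say that a path $\gamma$ on $[0,1]$ *has a rival* if $x_0<\gamma<x_1-3w$ throughout, and some path $\sigma$ with the same endpoints $p,q$ satisfies

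$$u_0\,\big|\{u:x_1+2w<\sigma(u)<x_2-2w\}\big|>(x_2-x_1)\,[\mathcal L(p,q)-\ell(\sigma)]+w. \tag{16}$$

**Lemma 7.** *There are $x_0,x_1,x_2,w$ and $\rho>0$ such that, for every $s\in(0,1)$ and all $\varepsilon$ small enough depending on $s$, the rescaled geodesic has a rival with probability at least $\rho$.*

*Proof.* We first find a rival for the geodesic $\gamma_0$ from $(0,0)$ to $(0,1)$. Let $\tau(u)=\min(u,1-u)$. Let $\gamma_\lambda$ maximize $\ell(\sigma)+4\lambda\sigma(1/2)$ among paths with these endpoints. Then $\gamma_\lambda-\lambda\tau$ is the geodesic of the landscape sheared by $\lambda\tau$. So the law of $X(\lambda)=\max(\gamma_\lambda-\lambda\tau)$ does not depend on $\lambda$.

The profile $\mathcal L(0,0;z,\frac12)+\mathcal L(z,\frac12;0,1)$ has increments that are locally absolutely continuous with respect to a Brownian motion [12]. A Brownian concave majorant has only finitely many faces with slopes in a bounded range [13]. With uniqueness at rational $\lambda$, this shows that $\gamma_\lambda$ is piecewise constant for $\lambda\in[0,1]$.

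Between its jumps $X$ is nonincreasing, and strictly decreasing where it is positive. Also $\mathbb P(X(0)>0)>0$. Since $X(1)$ and $X(0)$ have the same law, $X$ must jump upward at some $\lambda_*$ with positive probability.

Let $\gamma^-$ and $\gamma^+$ be the maximizers just before and after $\lambda_*$. As $\lambda\uparrow\lambda_*$, the sheared geodesic is $\gamma^--\lambda\tau$. The path $\gamma^+-\lambda\tau$ spends a fixed positive time strictly beyond its range, while the difference of their lengths tends to zero. So the geodesic has a rival for some rational $\lambda,x_0,x_1,x_2,w$. By countability and shear invariance, $\gamma_0$ has a rival with positive probability, for fixed parameters.

For fixed $\mathcal L$, having a rival is an open condition on $\gamma$ in the uniform topology: replace short end pieces of $\sigma$ by geodesics to the new endpoints.

The terms of (15) other than $\mathsf R$ are almost surely bounded above by $C(1+|x|^{1/4}+|y|^{1/4})$, with a random $C$. For any $C',\beta>0$, the event that $\mathsf R(x)\ge C'|x|^{1/4}$ for all $|x|\ge\beta$ has positive probability. Given $\mathcal L$, the endpoints of $\Gamma$ therefore have a positive chance of being arbitrarily close to zero. In that case $\Gamma$ is close to $\gamma_0$, by uniqueness and compactness.

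By countability again, there are an event $E$ for $\mathcal L$ and an open ball $O$ of paths such that $\mathbb P(\mathcal L\in E,\Gamma\in O)>0$, and every path in $O$ has a rival on $E$. The landscape has the same law for all $\varepsilon$. So we may approximate $\mathbf 1_E$ in $L^1$ by continuous functions and apply the convergence in law. ∎

*Proof of Theorem 2 for short gaps.* Suppose $0<U\le U_c$. By (9), $m(t)\le At^{1/3}$ for all $t$. Let $\gamma$ be the geodesic from $(0,0)$ to $(0,T)$. For $I\subset[0,T]$, let $G^x[I]$ be the gain between the points of $\gamma$ at the ends of $I$, for the shifted target $R+x$. Let $M^x[I]$ be the corresponding largest gain. We claim that

$$\mathbb E\int G^x[0,T]\,dx\le CT. \tag{17}$$

Rescale $[0,T]$ to unit duration. By (2) and (3), a positive gain requires $|x|\le1+\sup|R|+(2M^x+e_1(0))^{1/2}$. This has probability $O(|x|^{-3/2})$. Hölder's inequality and Lemma 1 give $\mathbb EG^x=O((1+|x|)^{-5/4})$. Undoing the scaling proves (17).

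Divide an interval $I$ of length $r$ into $k$ equal parts $I'$, and put

$$X^x[I]=G^x[I]-\sum_{I'}G^x[I'].$$

This is nonnegative by (2), because points of a geodesic have zero deficit.

Recenter and rescale $I$ as in Lemma 7, and now let $x$ denote the initial position of the target. For large $r$, the rescaled target stays within $w$ of $x$ with probability at least some $c_w>0$. To see this, divide $I$ into a fixed number of pieces on each of which, by (4), it moves less than $w/2$ with probability at least $1/2$. By symmetry, we may also require each increment to point back toward $x$.

Suppose this happens, and that $\gamma$ has a rival on $I$; the two events are independent. For large $r$, all contacts are then within $2w$ of $x$. The rescaled reward per unit time integrates over $x$ to $u_0$. Testing with the rival and using (16) gives

$$\int_{x_1}^{x_2}G^x[I]\,dx\ge w .$$

For these $x$, a part $I'$ has positive gain only if an optimal path moves at least $w$ from its chord. By (2) and (3), this requires $2M^x[I]+e_1(|x_0|+|x_1|)\ge kw^2$. The left side has bounded moments of every order, and $\sum_{I'}G^x[I']\le kM^x[I]$. So the expected contribution of the parts on our event tends to zero as $k\to\infty$, uniformly in $I$.

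Fix $k$ large. In the original units, we obtain

$$\mathbb E\int X^x[I]\,dx\ge cr \tag{18}$$

whenever $r$ is large and the probability of a rival on $I$ is at least $\rho$. By Lemma 7, there is $\varepsilon_1>0$ such that, for $r\le\varepsilon_1T$, the latter holds for a set of left endpoints of measure at least $T/2$.

Take nested partitions of time with meshes $k^j\le\varepsilon_1T$, with a common uniformly random shift. Telescoping gives $G^x[0,T]\ge\sum_IX^x[I]$, where the sum runs over all their intervals contained in $[0,T]$. By (18), each sufficiently large mesh contributes at least $cT$ to the expected integral. There are of order $\log T$ such meshes, which contradicts (17). Thus $U_c=0$, and (7) gives positive fidelity. ∎

Several points deserve comment.

(i) The theorems concern the continuum model. The directed landscape is expected, but not known, to govern alignments of random sequences over a fixed alphabet. No statement about such lattice alignments is claimed.

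(ii) The threshold of [1] was obtained by charging the path for every gap of the target. Theorem 2 shows that, in the continuum model, the cost of following a Brownian target creates no threshold.

(iii) The gain exponent $2/\alpha-1$ and the relation $f\asymp\xi_\perp^{2-2\alpha}$ depend neither on $V$ nor on the details of the gap distribution. For the fidelity and the localization length we obtain only upper and lower powers. Whether each has a single exponent remains open.

(iv) For $1<\alpha<3/2$ and every $U<U_c$, the gain is $o(T^{1/3})$. The target is therefore invisible on the scale of the score fluctuations throughout the low-similarity phase.

To conclude, for power-law gaps the continuum alignment model has a finite positive detection threshold exactly when $1<\alpha<3/2$. In that range the fidelity is the order parameter of a continuous transition, as Hwa and Lässig envisaged, but it vanishes between two powers of $U-U_c$ and has no essential singularity. With lighter tails, including the short gaps that they considered, every positive attraction is detected.

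---

[1] T. Hwa and M. Lässig, Phys. Rev. Lett. **76**, 2591 (1996).

[2] D. Drasdo, T. Hwa and M. Lässig, J. Comput. Biol. **7**, 115 (2000).

[3] S. W. P. Kim and A. Lamacraft, *The planted directed polymer: inferring a random walk from noisy images*, arXiv:2404.07263.

[4] L.-H. Tang and I. F. Lyuksyutov, Phys. Rev. Lett. **71**, 2745 (1993); T. Hwa and T. Nattermann, Phys. Rev. B **51**, 455 (1995).

[5] R. Basu, V. Sidoravicius and A. Sly, *Last passage percolation with a defect line and the solution of the slow bond problem*, arXiv:1408.3464.

[6] S. Sarkar, A. Sly and L. Zhang, *Infinite order phase transition in the slow bond TASEP*, arXiv:2109.04563.

[7] S. A. Benner, M. A. Cohen and G. H. Gonnet, J. Mol. Biol. **229**, 1065 (1993). The power law fitted there, over a finite range of gap lengths, is heavier than those of Theorem 1.

[8] D. Dauvergne, J. Ortmann and B. Virág, *The directed landscape*, Acta Math. **229**, 201 (2022).

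[9] M. V. Menshikov, Soviet Math. Dokl. **33**, 856 (1986); M. Aizenman and D. J. Barsky, Commun. Math. Phys. **108**, 489 (1987).

[10] K. Sato, *Lévy Processes and Infinitely Divisible Distributions* (Cambridge University Press, 1999), Theorem 24.10: an infinitely divisible law on the line whose Lévy measure $\nu$ satisfies $\int_{|x|<1}|x|\,\nu(dx)=\infty$ has full support.

[11] D. Dauvergne, S. Sarkar and B. Virág, *Three-halves variation of geodesics in the directed landscape*, Ann. Probab. **50**, 1947 (2022).

[12] I. Corwin and A. Hammond, *Brownian Gibbs property for Airy line ensembles*, Invent. Math. **195**, 441 (2014).

[13] P. Groeneboom, *The concave majorant of Brownian motion*, Ann. Probab. **11**, 1016 (1983).
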